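# Non-Random Missingness Can Remove the Computational Barrier in Noisy Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of order $m\ge3$, side length $d$ and fixed rank has $O(d)$ parameters, yet completing it from noisy, uniformly sampled entries is believed to require about $d^{m/2}$ observations in polynomial time. We show that data missing not at random can remove this barrier. Suppose each entry is observed with probability proportional to an unknown function $g$ of its underlying value, and that $g$ is bounded below on positive values. If $g$ vanishes on an interval of negative values, however short, then a polynomial-time algorithm completes the tensor from $O(d\log d)$ observations. This sample size is optimal, and with $n$ observations the mean squared error has the minimax order $d/n$. The result covers exponential family data and bounded random factors with unknown smooth densities. It needs no initial estimate, side information or model for $g$. In contrast, if $g$ is bounded away from zero, we prove that $d^{m/2-o(1)}$ observations are necessary under the noisy XOR hypothesis. We also treat probabilities that are small but nonzero. For logistic selection, the change from hard to easy occurs when the slope is of order $\log d$.

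## 1 Introduction

Tensor completion is used to predict the unseen entries of a multiway array, such as the ratings that users would give to items in different contexts. These arrays are very sparsely observed, so the number of entries that a method needs largely determines whether it can be used. For a tensor of order $m$, side length $d$ and fixed rank, a number of entries nearly linear in $d$ is statistically sufficient (Ghadermarzy et al., 2019). The standard polynomial-time guarantees require about $d^{m/2}$, and there is evidence that this gap cannot be closed under uniform sampling (Barak and Moitra, 2016).

Real samples are seldom uniform, since users tend to rate what they like. Zhang et al. (2025) model this by letting the observation probability be a logistic function of the underlying entry, a form of missing not at random (MNAR). A distinctive feature of their analysis is that it drops *positivity*, the usual requirement that every entry has a non-negligible chance of being observed. They impose lower bounds only on slice averages of the probabilities. For $m=3$ they prove that alternating maximization converges from a good initial value, with a sample size of at least $d^{3/2}\log^4d$, as for uniform sampling. The mask contributes information in their error bound, but it does not lower this requirement.

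In this paper, we ask whether the mask can lower the requirement itself. It can, and the reason is the failure of positivity. Let entry $\omega$ be observed with probability $p\,g(\mathcal X_\omega)$, and put $n=pd^m$. We obtain three results.

First, if the unknown function $g$ is bounded below on positive values and vanishes on some interval of negative values, then $n\ge Cd\log d$ suffices in polynomial time, for every fixed order and rank. The estimator is accurate in every entry and has mean squared error $O(d/n)$. Neither the sample size nor the rate can be improved, even with unlimited computation.

Second, if $g$ is bounded away from zero, completion is at least as hard as solving noisy parity equations. Under the standard hypothesis on that problem, the exponent $m/2$ cannot be reduced. This holds for the same factor distributions and the same noise as in an instance of the first result.

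Third, exact zeros are not needed. If $g\le d^{-\beta}$ on the interval, the sufficient sample size is $d^{\max\{1,\,m-(m-1)\beta\}}$ up to logarithmic factors.

For example, take a uniform sample of $d^{1.1}$ entries of a third-order tensor with Gaussian noise and with factor rows uniform on the unit ball. Under the hypothesis, completing it is intractable. If the sampling process also discards every entry whose underlying value lies in $[-0.11,-0.10]$, the smaller sample can be completed in polynomial time. The analyst need not know where the interval is. The explanation is that an observed value is noisy, whereas the fact that it was observed rules out certain underlying values with certainty.

### 1.1 Related literature

One line of work concerns uniform sampling. Efficient methods at the scale $d^{m/2}$ include Barak and Moitra (2016), Montanari and Sun (2018), Cai et al. (2019) and Xia et al. (2021). Barak and Moitra (2016) connect this scale to random XOR formulas, and Bangachev et al. (2024) reduce noisy linear equations to tensor completion. Our lower bound extends this connection to value-dependent sampling, using a rejection kernel in the sense of Brennan et al. (2018). For noiseless tensors of rank one, the signs of the factors can be found by Gaussian elimination over $\mathbb F_2$ (Stephan and Zhu, 2024; Gomez-Leos and López, 2024). We use that idea too, but our equations come from the mask, and we allow noise and any fixed rank. Restricting to a subset of variables so that few equations are wrong is a device from the study of sparse parity problems (Chen et al., 2024).

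A second line reaches nearly linear sample sizes with additional resources. These include designed sampling (Zhang, 2019) and side information (Yu and Xi, 2020; Li and Ng, 2026). Like Yu and Xi (2020), we average the tensor down to matrices. Without side information, such averages may carry no information about signs.

A third line treats MNAR data. Ma and Chen (2019) and Yang et al. (2021) use inverse propensity weights. Bhattacharya and Chatterjee (2022) allow an unknown function of the entry, and Chen et al. (2026) study noisy matrices under informative missingness. Agarwal et al. (2023) replace positivity by fully observed submatrices. Liu et al. (2024) analyze the local landscape when only the nonnegative entries of a matrix are seen. The closest work is Zhang et al. (2025), whose observation model we adopt with $g$ left unspecified. To our knowledge, no earlier result shows that a failure of positivity lowers the computational threshold of tensor completion.

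### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, $e_r$ for a coordinate vector of $\mathbb R^R$, $*$ for the entrywise product, and $|u|$ for the vector of absolute values. The norms $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$ are the Euclidean (Frobenius), maximum-entry and operator norms. A *box* is a product of $m$ subsets of $[d]$, one for each mode. A sign pattern $\sigma\in\{\pm1\}^m$ is *even* if $\prod_a\sigma_a=1$ and *odd* otherwise.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement that follows.

## 2 Model and Estimation

Fix $m\ge3$ and $R\ge1$. For factor matrices $V=(V^1,\dots,V^m)$, each of size $d\times R$, define
$$
\mathcal X(V)_\omega=\sum_{r=1}^R\prod_{a=1}^mV^a_{\omega_a r},\qquad \omega\in[d]^m .
$$
The target is $\mathcal X=\mathcal X(U)$, and $u_i^a\in\mathbb R^R$ denotes row $i$ of $U^a$. Given $U$, all the variables
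$$
\mathcal Y_\omega\sim f(\cdot\mid\mathcal X_\omega),\qquad 
\mathcal D_\omega\sim{\rm Bernoulli}\{p\,g(\mathcal X_\omega)\}
\tag{1}
$$
are independent. Here $f(y\mid x)=\exp\{xy-\psi(x)\}$ is a density with respect to a known nondegenerate probability measure $\nu$, and $\psi$ is finite on $\mathbb R$. Gaussian, Poisson and binomial data are examples. We see the mask $\mathcal D$ and the values $\mathcal Y_\omega$ with $\mathcal D_\omega=1$.

The measurable function $g:\mathbb R\to[0,1]$ is unknown and may depend on $d$. We take $p\in(0,1]$ as known. An upper bound of the correct order suffices, because a constant can be moved into $g$. Put
$$
n=pd^m,\qquad \Delta=n/d .
$$
Under the conditions below, the expected number of observations is of order $n$.

The algorithm uses the constants $L,\ell,\kappa$ from Conditions 1 and 2, an integer $s\le d/2$, and two small tuning constants $\xi<\eta$. Set
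$$
B=RL^m,\quad k=\lceil2L/\xi\rceil^R,\quad \gamma=\eta^{R+1}/k,\quad \theta=\tfrac14(\gamma/2)^{m-1}.
$$
Split the indices into $S=[s]$ and $J=[d]\setminus S$. Let $N=|J|$, and write $\|x\|_N=\|x\|/\sqrt N$ for $x\in\mathbb R^J$. Color each entry of $S^m$ red independently with probability $\theta$. All other entries are blue.

We use two summaries of the data. For the first, pair each mode $a$ with the cyclically next mode $b=b(a)$ and define
$$
H^a_{ij}=\frac1{pN^{m-2}}\sum_{\substack{\omega:\ \omega_a=i,\ \omega_b=j\\ \text{all other indices in }J}}\mathcal D_\omega T(\mathcal Y_\omega),\qquad i,j\in[d].
$$
The bounded function $T$ depends only on $\nu$ and is constructed in Lemma 1.

For the second, call a box $\Pi$ *populated* if it contains at least $\eta^{-3}\log d$ observed blue entries. If $\Pi$ is populated, let $\hat x(\Pi)$ be the $x\in[-B,B]$ for which $\psi'(x)$ is closest to the average of those entries. Otherwise put $\hat x(\Pi)=0$.

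**Algorithm 1.**

1. **Magnitudes.** For each mode $a$, compute a best rank-$k$ approximation of the $J\times J$ block of $H^a$. Clip its entries to $[-\|T\|_\infty,\|T\|_\infty]$ to obtain $\hat M$. For $i\in S$ let $\hat F_i=N^{-1}\hat M(H^a_{ij})_{j\in J}$. Choose a maximal $\sqrt\xi$-separated subset of these vectors in $\|\cdot\|_N$, and assign each $i$ to its nearest member. The resulting groups are the *cells* of mode $a$.

2. **Signs.** For every choice of sets $B_1,\dots,B_m$, with $B_a$ a union of at most two cells of mode $a$, solve over $\mathbb F_2$ the system
$$
\sum_{a=1}^mz^a_{\omega_a}=0\quad\text{for every observed red }\omega\in B_1\times\dots\times B_m .
\tag{2}
$$
Call $i,i'\in B_a$ equivalent if $z_i^a=z^a_{i'}$ in every solution. Whenever an equivalence class and a cell have at least $\gamma s$ indices in common, add their intersection to a list $\mathcal A_a$.

3. **Screening.** A *frame* consists of sets $A^\pm_{a,r}\in\mathcal A_a$ for $a\in[m]$ and $r\in[R]$, together with a number $\rho\in(0,\ell]$ such that $\rho^m$ is an integer multiple of $\kappa/4$. Write $\Pi_{r,\sigma}=\prod_aA_{a,r}^{\sigma_a}$. Select any frame that passes the following tests, and return zero if there is none.
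   - (i) For all $a$ and $r\ne r'$, the average of $H^a$ over each of $A^\pm_{a,r}\times A^+_{b(a),r'}$ is at most $\sqrt\eta$.
   - (ii) For all $r$ and odd $\sigma$, the box $\Pi_{r,\sigma}$ has no observed blue entry.
   - (iii) For all $r$ and even $\sigma$, we have $|\hat x(\Pi_{r,\sigma})-\rho^m|\le\sqrt\eta$.

4. **Initialization.** For $a\in[m]$, $i\in[d]$ and $r\in[R]$, let $\Pi^\pm$ be the box with side $\{i\}$ in mode $a$, side $A^\pm_{b(a),r}$ in mode $b(a)$, and side $A^+_{a',r}$ in each remaining mode $a'$. Let $\varsigma$ be the sign whose box has more observed blue entries, breaking ties arbitrarily. Put $\hat U^a_{ir}=\varsigma\,\hat x(\Pi^\varsigma)/\rho^{m-1}$.

5. **Refinement.** Starting from $V^{(0)}=\hat U$, run projected gradient descent with step size $\eta/\Delta$ on
$$
\mathcal L(V)=\sum_\omega\mathcal D_\omega\{\psi(\mathcal X(V)_\omega)-\mathcal Y_\omega\mathcal X(V)_\omega\}
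$$
over the polytope
$$
\mathbb B=\{V:\ \|V-\hat U\|_\infty\le\eta^{1/5},\ \ \langle V^a_{\cdot r}-\hat U^a_{\cdot r},\hat U^a_{\cdot r}\rangle=0\ \text{ for }a\ge2,\ r\in[R]\}.
$$
Output $\hat{\mathcal X}^{(t)}=\mathcal X(V^{(t)})$.

We also stop and return zero if Step 1 produces more than $k$ cells in some mode. The numbers of systems and frames are then bounded by constants. The equivalence classes can be read from a basis of the solutions of (2). Projection onto $\mathbb B$ is a convex quadratic program that separates over columns. Thus the algorithm, run for $O(\log d)$ iterations, takes polynomial time.

## 3 Theory

We first bound the error of Algorithm 1 and explain the main difficulties in the proof. We then give statistical and computational lower bounds. The *model constants* are $m,R,\nu$ and the numbers $L,\ell,\kappa$ below.

### 3.1 Non-asymptotic error bound

**Condition 1.** The rows $u^a_i$ are independent, and $u^a_i$ has distribution $\mu_a$. Each $\mu_a$ is supported on a compact convex set $\mathcal K_a\subset[-L,L]^R$ that contains $\pm\ell e_1,\dots,\pm\ell e_R$, where $\ell>0$. On $\mathcal K_a$ it has an $L$-Lipschitz density with values in $[1/L,L]$.

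Boundedness is the usual incoherence requirement. The distributions are unknown and may differ across modes. They need not be centered, and the components may be correlated. Uniform distributions on balls and cubes, and Gaussian distributions truncated to these sets, are examples.

**Condition 2.** For some $\kappa>0$ and $\varepsilon\ge0$, the following hold.

- (a) $g(x)\ge\kappa$ for $x>0$.
- (b) $g\le\varepsilon$ on a closed interval $I\subset[-\ell^m,0]$ of length $\kappa$.
- (c) If the data are binary, that is, $\nu$ has two support points, then also $g(x)\le c_0$ for $x<0$. Here $c_0>0$ depends only on the model constants.

Part (a) keeps all slice averages of the observation probabilities of order $p$. Part (b) is the failure of positivity, and the location of $I$ is unknown. No continuity or monotonicity is assumed. Part (c) places no restriction on Gaussian or count data. The rule "only positive entries can be observed" satisfies all three parts with $\varepsilon=0$.

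**Theorem 1.** *Suppose Conditions 1 and 2 hold, and fix $\delta>0$. There are constants $\eta,\xi,C_0,C_1>0$ and $\varrho\in(0,1)$, depending only on $\delta$ and the model constants, with the following property. If*
$$
C_0\log d\le s\le d/2,\qquad ps^{m-1}\ge C_0\log d,
\tag{3}
$$
*then with probability at least $1-C_1/d-\varepsilon ps^m$, for every $t\ge0$,*
$$
d^{-m/2}\|\hat{\mathcal X}^{(t)}-\mathcal X\|\le C_1\varrho^{\,t}+C_1\sqrt{d/n},
\qquad
\|\hat{\mathcal X}^{(t)}-\mathcal X\|_\infty\le\delta .
$$

The first term is an optimization error, which falls below the second after $O(\log d)$ iterations. The subset size $s$ controls the effect of $\varepsilon$. It must be large enough to supply equations for (2), and small enough that none of them is wrong.

**Corollary 1.** *Under Conditions 1 and 2, there is a constant $C$ such that a polynomial-time estimator has mean squared error at most $Cd/n$ and entrywise error at most $\delta$, with probability $1-o(1)$, in each of the following cases.*

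- *(a) $\varepsilon=0$ and $n\ge Cd\log d$.*
- *(b) $\varepsilon\le d^{-\beta}$ for a fixed $\beta>0$, $n\ge Cd\log d$, and $n/(d^{\,m-(m-1)\beta}\log^md)\to\infty$.*

To see this, take $s=\lceil\max\{C_0\log d,\ (C_0\log d/p)^{1/(m-1)}\}\rceil$. Then (3) holds for large $d$, and
$$
\varepsilon ps^m=O\big(\varepsilon\log^md+\varepsilon(p^{-1}\log^md)^{1/(m-1)}\big)=o(1).
$$
For third-order tensors, part (b) improves on $d^{3/2}$ once $\beta>3/4$.

### 3.2 Key technical challenges

When the $\mu_a$ are symmetric, an average over any one mode cannot distinguish $u^a_i$ from $-u_i^a$. The mask can make this distinction. Suppose that all rows indexing a box are close to $\pm\rho e_r$, with $-\rho^m$ well inside $I$. When $\varepsilon=0$, an entry of that box is observed only if an even number of its rows are close to $-\rho e_r$. This is equation (2), and it does not involve $\mathcal Y$. Three difficulties stand between this observation and an estimator.

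First, we must find such rows without knowing $g$ or $\mu_a$. Selection distorts all moments, so the mean of $H^a$ is an unknown kernel $\Phi_a(u*v)$ that generally has infinite rank. We show that it still determines $|u|$. If two different magnitudes gave the same kernel row, the even part of $\Phi_a$ along a coordinate axis would be invariant under a contraction, and so would vanish near zero. The function $T$ is constructed to exclude this.

Second, one misplaced row can invalidate (2). The cells must therefore be correct for every index, although a slice may have only $O(\log d)$ observations.

Third, we do not know which cells lie near an axis, and the fit to the observed values cannot decide this. For instance, if $R=1$ and only positive entries are observed, then $\mathcal X$ and $|\mathcal X|$ both have rank one and fit equally well. We prove that *every* frame that passes the three tests in Step 3 is correct up to permutation and scaling. Test (ii), which uses the absence of observations, is what resolves the signs.

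### 3.3 Lower bounds

The next result applies to all estimators, including those that know $g$ and the $\mu_a$.

**Theorem 2.** *Suppose Condition 1 holds. There is $c>0$ such that every estimator $\hat{\mathcal X}$ satisfies the following with probability $1-o(1)$.*

- *(a) If $n\le\frac14d\log d$, then $\|\hat{\mathcal X}-\mathcal X\|_\infty\ge c$.*
- *(b) If $p\le1/2$ and $\sqrt g$ is Lipschitz, then $d^{-m}\|\hat{\mathcal X}-\mathcal X\|^2\ge c\min\{1,d/n\}$. Here $c$ also depends on the Lipschitz constant.*

Thus the sample size in Corollary 1(a) is optimal up to a constant. For non-binary data, Condition 2 allows smooth $\sqrt g$, so the rate $d/n$ is minimax.

For the computational bound, define the problem ${\rm XOR}(q,\lambda)$ as follows. Draw $z^1,\dots,z^m$ independently and uniformly from $\{\pm1\}^d$, and let $\mathcal Z_\omega=\prod_az^a_{\omega_a}$. Independently, each entry is revealed with probability $q$, and each revealed sign is flipped with probability $\lambda$. An algorithm *solves* the problem if, with probability at least $1/2$, it returns a sign tensor that agrees with $\mathcal Z$ in at least 90% of the entries.

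**Noisy XOR hypothesis.** If $qd^m\le d^{m/2-\alpha}$ for a fixed $\alpha>0$ and $d^{-o(1)}\le\lambda\le1/2$, then no polynomial-time algorithm solves ${\rm XOR}(q,\lambda)$ for all large $d$.

This is the $m$-partite search form of a standard assumption; see Feige (2002), Alekhnovich (2003) and Applebaum et al. (2010). The reduction below is unconditional. We assume that $\mu_a$ and $f(\cdot\mid x)$ can be sampled, and $g$ and $\psi$ evaluated, in polynomial time.

**Theorem 3.** *Suppose Condition 1 holds, each $\mu_a$ is invariant under $u\mapsto-u$, and $p\le1/2$. Suppose that $g(-x)\ge\varepsilon_0g(x)$ for every possible entry value $x$, where $\varepsilon_0\in(0,1]$. There are a constant $c>0$ and a number $\lambda=\varepsilon_0d^{-o(1)}$ with the following property. Any polynomial-time estimator that achieves $d^{-m}\|\hat{\mathcal X}-\mathcal X\|^2\le c$ with probability at least $2/3$ yields a polynomial-time algorithm that solves ${\rm XOR}(2p,\lambda)$ for large $d$.*

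The assumption on $g$ holds whenever $g\ge\varepsilon_0$. It also holds for every even $g$, such as the rule that users rate only what they strongly like or dislike. A gap in the observable values therefore helps only if it is asymmetric.

The theorem also applies to the model ${\rm logit}^{-1}(b_0+b_1\mathcal X_\omega)$ of Zhang et al. (2025). Take $p$ to be the maximum of this function over $[-B,B]$ and $\varepsilon_0=e^{-2B|b_1|}$. For bounded entries and bounded slope, the hypothesis implies that no efficient method can lower their exponent $3/2$.

Combining the three theorems gives the following dichotomy.

**Corollary 2.** *Let the rows be uniform on the unit ball of $\mathbb R^R$, so that the entries range over $[-1,1]$, and let the data be Gaussian or Poisson. Let $g$ be a fixed function that is bounded away from zero on $(0,1]$.*

- *(a) If $g$ vanishes on some interval of positive length in $[-1,0]$, then $n$ of order $d\log d$ is necessary and sufficient for any small fixed entrywise error, and it is sufficient in polynomial time.*
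- *(b) If $\inf_{[-1,1]}g>0$, then under the noisy XOR hypothesis no polynomial-time estimator is consistent when $n\le d^{m/2-\alpha}$ for a fixed $\alpha>0$.*

*For $g(x)={\rm logit}^{-1}(b_0+b_1x)$ with fixed $b_0$, conclusion (a) holds if $b_1\ge\beta'\log d$ for a fixed $\beta'>1$, and conclusion (b) holds if $|b_1|=o(\log d)$.*

For the last statement, take $I$ to be a short interval starting at $-1$. Then $g\le d^{-\beta}$ on $I$ for some $\beta>1$ and all large $d$, so Corollary 1(b) applies. When $|b_1|=o(\log d)$, apply Theorem 3 with $\varepsilon_0=e^{-2|b_1|}$.

## 4 Discussion

Positivity is usually imposed to make missing data problems tractable. In the setting studied here, it keeps tensor completion computationally hard, while its failure on one short interval allows efficient completion at the information-theoretic sample size.

The result has limits. The order and rank are fixed, the factors are random with a density, and the constants grow quickly with $m$ and $R$. Algorithm 1 establishes the threshold and is not tuned for practice. Binary data require the extra Condition 2(c). The use of Gaussian elimination makes the method sensitive to a constant floor under $g$, but Theorem 3 indicates that every efficient method must share this sensitivity. It remains open whether the exponent in Corollary 1(b) is optimal for intermediate $\beta$, and what happens when $g$ has only isolated zeros.

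## Supplement: Proofs

Throughout, $c$, $C$ and the constants in $O(\eta^{\,\cdot})$ depend only on the model constants. We choose $\eta$ small, then $\xi$ small in terms of $\eta$, and finally $C_0$ large in terms of both. "With high probability" means with probability $1-O(1/d)$, where this last constant may depend on all these choices. Note that $|\mathcal X_\omega|\le B$, that $c\le\psi''\le C$ on $[-B,B]$, and that the $\mathcal Y_\omega$ are uniformly sub-exponential.

### S1 Preliminaries

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 6.2). If $Z_l$ are independent, centered, symmetric $D\times D$ matrices with $\mathbb EZ_l^j\preceq\frac{j!}2b^{j-2}W_l$ for all $j\ge2$, then
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum_lZ_l\Big)\ge t\Big\}\le D\exp\Big\{-\frac{t^2/2}{\|\sum_lW_l\|_{\rm op}+bt}\Big\}.
$$
In our applications $U$ is fixed and $D=O(d)$. Each $Z_\omega$ is the centered version of $\mathcal D_\omega$ times a matrix of norm at most $C(1+|\mathcal Y_\omega|)$, supported on coordinates attached to the indices of $\omega$. We may then take $W_\omega$ to be $Cp$ times the projection onto those coordinates. If each index occurs in at most $Q$ terms, then with high probability
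$$
\Big\|\sum_\omega Z_\omega\Big\|_{\rm op}\le C\big(\sqrt{pQ\log d}+\log d\big).
\tag{S1}
$$
Rectangular matrices are covered by symmetric dilation.

For $x\in\mathcal K_a$ and $t\le1$, the set $x+\frac t{2L}(\mathcal K_a-x)$ lies in $\mathcal K_a$ and within maximum distance $t$ of $x$. It has $\mu_a$-measure at least $ct^R$. By the Vapnik–Chervonenkis inequality for cubes and (3), with high probability, for $G\in\{S,J\}$,
$$
\#\{i\in G:\|u_i^a-x\|_\infty\le t\}\ge ct^R|G|\quad\text{for all }a,\ x\in\mathcal K_a,\ t\in[\xi,1].
\tag{S2}
$$
We work on this event. Apply (S2) around a maximizer of $|\phi|$. This shows that a function $\phi$ on $\mathcal K_a$ that is $C$-Lipschitz and bounded by $C$ satisfies
$$
\sup_{\mathcal K_a}|\phi|\le C'\Big(\xi+\big\|(\phi(u^a_l))_{l\in J}\big\|_N^{2/(R+2)}\Big).
\tag{S3}
$$

**Lemma 1.** *There is a bounded function $T$, depending only on $\nu$, with the following property. Let $\tau(x)=\mathbb E\{T(\mathcal Y_\omega)\mid\mathcal X_\omega=x\}$. Let $W$ be the entrywise product of independent rows from the $m-2$ modes other than $a$ and $b(a)$, and put*
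$$
\Phi_a(z)=\mathbb E\,(g\tau)(\langle z,W\rangle).
$$
*Then $\Phi_a(0)=0$. On $[-L^2,L^2]^R$, the function $\Phi_a$ is $C$-Lipschitz and $\Phi_a(z)\ge c\|z\|^2$.*

*Proof.* Each $\mathcal K_a$ contains $[-\ell/R,\ell/R]^R$. So with probability at least $c$, the coordinates of $W$ have any prescribed signs and have magnitudes at least $c$. It follows that
$$
\mathbb P\{\langle z,W\rangle\ge c\|z\|\}\ge c .
\tag{S4}
$$

Suppose $\nu$ has at least three support points. Choose $y_1<y_2$ so that $(-\infty,y_1)$, $[y_1,y_2]$ and $(y_2,\infty)$ have positive masses $\nu_-,\nu_0,\nu_+$. The conditional means on these sets satisfy $m_0=\alpha m_-+(1-\alpha)m_+$ for some $\alpha\in(0,1)$. Let $T$ equal $\alpha/\nu_-$, $-1/\nu_0$ and $(1-\alpha)/\nu_+$ on the three sets. Then $\int T\,d\nu=\int yT\,d\nu=0$.

Let $l_x$ be the affine function that agrees with $y\mapsto e^{xy}$ at $y_1$ and $y_2$. Then
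$$
e^{\psi(x)}\tau(x)=\int T(y)\{e^{xy}-l_x(y)\}\,d\nu(y),\qquad 
e^{xy}-l_x(y)=\tfrac12x^2e^{xy'}(y-y_1)(y-y_2),
$$
where $y'$ lies in the convex hull of $y,y_1,y_2$. The integrand is nonnegative. For $|x|\le B$ it is at least $cx^2$ on a fixed compact subset of $(-\infty,y_1)$ of positive mass. Hence $\tau(x)\ge cx^2$, and Condition 2(a) with (S4) gives $\Phi_a(z)\ge c\|z\|^2$.

For binary data take $T(y)=y-\psi'(0)$ on the support of $\nu$, so that $\tau(x)=\psi'(x)-\psi'(0)$. Conditions 2(a) and 2(c), with (S4), give $\Phi_a(z)\ge c\|z\|-Cc_0\|z\|$. For small $c_0$, this gives the lower bound on the bounded domain.

In both cases $\tau$ is smooth and $\tau(0)=0$. Thus $|(g\tau)(x)|\le C|x|$ and $\Phi_a(0)=0$.

For the Lipschitz bound, condition on all but one of the rows in $W$. Call the remaining row $u$ and its support $\mathcal K$. It suffices to show that $\Psi(y)=\mathbb E(g\tau)(\langle y,u\rangle)$ is Lipschitz on bounded sets. Let $\|y'\|\le\|y\|$ with $y\neq0$, and put $t=\|y-y'\|/\|y\|$. If $t\ge c$, the bound $|\Psi(y)|+|\Psi(y')|\le C\|y\|$ is enough.

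Otherwise let $A={\rm Id}+y(y'-y)^\top/\|y\|^2$. Then $\langle y',u\rangle=\langle y,Au\rangle$ and $\|A-{\rm Id}\|_{\rm op}=t$. Since $\mathcal K$ is convex and bounded and contains a fixed ball about zero,
$$
(1-Ct)\mathcal K\subset A\mathcal K\subset(1+Ct)\mathcal K .
$$
The densities of $u$ and $Au$ differ by at most $Ct$ on the smallest of these sets. They are bounded on the remaining shell, which has volume at most $Ct$. Their total variation distance is therefore at most $Ct$, and
$$
|\Psi(y)-\Psi(y')|\le C\|y\|t=C\|y-y'\|.\qquad\square
$$

Given $u_i^a$ and $u_j^b$, the quantity $\mathbb E(H^a_{ij}\mid U)$ has mean $\Phi_a(u_i^a*u_j^b)$. Changing one row of another mode changes it by at most $C/N$. The bounded differences inequality and $N\ge s\ge C_0\log d$ give, with high probability,
$$
\max_{a,i,j}\big|\mathbb E(H^a_{ij}\mid U)-\Phi_a(u_i^a*u_j^{b})\big|\le C/\sqrt{C_0}.
\tag{S5}
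$$

### S2 Magnitudes

**Lemma 2.** *With high probability, each mode has at most $k$ cells, and $\big\||u_i^a|-|u_{i'}^a|\big\|_\infty\le\eta$ whenever $i$ and $i'$ are in the same cell.*

*Proof.* Fix $a$, and write $b=b(a)$ and $\Phi=\Phi_a$. Put $K(u)=(\Phi(u*u_j^b))_{j\in J}$. Let $M$ be the matrix with rows $K(u_l^a)$, $l\in J$, and put $F(u)=N^{-1}MK(u)$. By Lemma 1, $F$ is $C$-Lipschitz in $\|\cdot\|_N$.

*Estimating $F$.* Let $H$ be the $J\times J$ block of $H^a$. By (S1), (S5) and $pN^{m-1}\ge C_0\log d$,
$$
\|H-M\|_{\rm op}\le CN/\sqrt{C_0}.
$$
Rounding the $u_l^a$ to a grid of $k$ cubes of side at most $\xi$ gives a matrix $M'$ of rank at most $k$ with $\|M'-M\|\le C\xi N$. The best rank-$k$ approximation $\tilde M$ satisfies $\|H-\tilde M\|\le\|H-M'\|$. Expanding the squares,
$$
\|\tilde M-M\|^2-\|M'-M\|^2\le2\sqrt{2k}\,\|H-M\|_{\rm op}\big(\|\tilde M-M\|+\|M'-M\|\big).
$$
Clipping cannot increase the error, so $\|\hat M-M\|\le C\xi N$ when $C_0$ is large.

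Given $U$, the rows $(H^a_{ij})_{j\in J}$ with $i\in S$ are independent of $\hat M$. The entries of $\hat M$ are bounded. By the scalar Bernstein inequality, (S5) and a union bound, every coordinate of $\hat F_i-N^{-1}\hat MK(u_i^a)$ has magnitude at most $C/\sqrt{C_0}$. Hence
$$
\max_{i\in S}\|\hat F_i-F(u_i^a)\|_N\le C\xi\le\sqrt\xi/4 .
$$
The rows belonging to the chosen centers are therefore $c\sqrt\xi$-separated, and there are at most $(C/\sqrt\xi)^R\le k$ of them. Any two rows $u,u'$ in one cell satisfy $\|F(u)-F(u')\|_N\le3\sqrt\xi$.

*From $F$ to the kernel.* Below, $o(1)$ denotes a bound that depends only on $\xi$ and the model constants, and tends to zero with $\xi$. Apply (S3) to
$$
\phi(x)=N^{-1}\langle K(x),K(u)-K(u')\rangle,
$$
whose values at the $u_l^a$ form the vector $F(u)-F(u')$. We get $\sup|\phi|=o(1)$. In particular,
$$
\|K(u)-K(u')\|_N^2=\phi(u)-\phi(u')=o(1).
$$
A second application of (S3), now in mode $b$, gives
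$$
\xi':=\sup_{v\in\mathcal K_b}|\Phi(u*v)-\Phi(u'*v)|=o(1).
$$

*From the kernel to the magnitudes.* Let $\varphi(t)=\Phi(te_r)+\Phi(-te_r)$. This function is even, and $ct^2\le\varphi(t)\le C|t|$. Taking $v=\pm te_r$ gives
$$
|\varphi(|u_r|t)-\varphi(|u'_r|t)|\le2\xi'\qquad\text{for }0\le t\le\ell .
$$
Suppose that $|u_r|>|u_r'|+\eta$, and put $q=|u'_r|/|u_r|\le1-\eta/L$. Summing the last display over $t=\ell,\ell q,\dots,\ell q^{j-1}$ yields
$$
c\eta^2\le\varphi(|u_r|\ell)\le2j\xi'+C(1-\eta/L)^j .
$$
Choosing $j$ large in terms of $\eta$, and then $\xi$ small, gives a contradiction. Exchanging $u$ and $u'$ completes the proof. $\square$

### S3 Signs

Let $\mathcal E$ be the event that no observed $\omega\in S^m$ has $\mathcal X_\omega\in I$. By Condition 2(b),
$$
\mathbb P(\mathcal E^c)\le\varepsilon ps^m .
$$
Among the values of $\rho$ allowed in Step 3, fix $\rho_0$ such that $[-\rho_0^m-\kappa/4,\,-\rho_0^m+\kappa/4]\subset I$.

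**Lemma 3.** *On $\mathcal E$, apart from an event of probability $O(1/d)$, each list $\mathcal A_a$ contains sets $A^\pm_{a,r}$, $r\in[R]$, all of whose rows are within maximum distance $2\eta$ of $\pm\rho_0e_r$.*

*Proof.* Condition on $U$ and on the data used in Step 1, and assume the conclusion of Lemma 2. Step 1 uses only entries with at most one index in $S$. The entries of $S^m$ and their colors therefore keep their original law.

Fix $r$. By (S2), at least $c\eta^Rs$ rows of mode $a$ with index in $S$ lie within $\eta$ of $\rho_0e_r$. Some cell contains at least $\gamma s$ of them. Choose such a cell, choose one for $-\rho_0e_r$ in the same way, and let $B_a$ be their union. Split $B_a=B_a^+\cup B_a^-$ according to the sign of coordinate $r$. Each part has at least $\gamma s$ members. By Lemma 2, its rows are within $2\eta$ of $\pm\rho_0e_r$. Thus
$$
\mathcal X_\omega=\Big(\prod_a\sigma_a\Big)\rho_0^m+O(\eta)\qquad\text{on }\prod_aB_a^{\sigma_a}.
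$$
For odd $\sigma$ these values lie in $I$. On $\mathcal E$, the indicator of the sets $B_a^-$ therefore solves (2). For even $\sigma$ the values are positive, so each entry is red and observed, independently, with probability at least $\theta\kappa p$.

We claim that every solution of (2) is constant on each of the $2m$ sets $B_a^\pm$. Given an assignment $z$, let $j$ be the total number of indices at which it differs from the majority value of the set containing that index. Suppose $j\ge1$. On one of the sets, each of the two values occurs at least $j/(2m)$ times. Extend this set to a box with an even pattern. For each choice of the other $m-1$ indices, at least $j/(2m)$ choices of the remaining index violate the parity equation. Hence
$$
\mathbb P\{z\text{ solves (2)}\}\le\exp\{-\theta\kappa p(\gamma s)^{m-1}j/(2m)\}\le(md)^{-3j}
$$
for large $C_0$. At most $4^m(ms)^j$ assignments have a given $j$. Summing over $j\ge1$ proves the claim with high probability.

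The equivalence classes in $B_a$ are thus exactly $B_a^+$ and $B_a^-$. Their intersections with the two chosen cells are the required sets. $\square$

### S4 Screening and initialization

A *rescaling* multiplies each column $V^a_{\cdot r}$ by a number $\Lambda_{a,r}$, where $\prod_a\Lambda_{a,r}=1$ for every $r$. It leaves $\mathcal X(V)$ unchanged. We call it *bounded* if $c\le|\Lambda_{a,r}|\le C$.

**Lemma 4.** *On $\mathcal E$, apart from an event of probability $O(1/d)$, some frame passes Step 3. Moreover, every frame that passes gives $\|\hat U-U^\circ\|_\infty\le C\eta^{1/4}$, where $U^\circ$ is obtained from $U$ by permuting the components and applying a bounded rescaling.*

*Proof.* By Chernoff's inequality, with high probability every slice of $S^m$ has at most $2\theta s^{m-1}=\frac12(\gamma s/2)^{m-1}$ red entries. Condition on $U$, the coloring, and the data used in Steps 1 and 2. This fixes the lists. Steps 3 and 4 use only blue entries with at least two indices in $S$, and these keep their original law.

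Call a set *large* if it is a member of a list, or the subset of such a member on which a given coordinate takes its majority sign. A large set has at least $\gamma s/2$ elements. Consider the boxes in which $m-1$ sides are large and the remaining side is large or a singleton of $[d]$. Their number is at most a constant times $d$. With high probability, the following statements hold simultaneously.

- **(F1)** Each such box on which $\mathcal X>0$ is populated.
- **(F2)** For each such box $\Pi$ that is populated, $\hat x(\Pi)$ is within $C\eta$ of $[\min_\Pi\mathcal X,\max_\Pi\mathcal X]$.
- **(F3)** Every average in test (i) is within $\eta$ of the corresponding average of $\Phi_a(u_i^a*u_j^b)$.

For (F1), at least half of the box is blue. Its expected number of observed blue entries is thus at least $\frac12\kappa p(\gamma s/2)^{m-1}$, and Chernoff's inequality applies by (3). For (F2), condition also on the mask. The observed average is within $\eta$ of its mean, except with probability $2d^{-c/\eta}$. This mean is an average of values $\psi'(\mathcal X_\omega)$, and $\psi''\ge c$. Statement (F3) follows from Bernstein's inequality and (S5).

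*Some frame passes.* Take $\rho_0$ and the sets of Lemma 3. In test (i), we have $u_i^a*u_j^b=O(\eta)$, so Lemma 1 and (F3) apply. Test (ii) holds on $\mathcal E$. Test (iii) follows from (F1) and (F2).

*A frame that passes lies near the axes.* Now take any frame that passes. Each of its sets lies in one cell, so the magnitudes within the set vary by at most $\eta$.

Since $\rho^m\ge\kappa/4$, test (iii) implies that every even box $\Pi_{r,\sigma}$ is populated. By (F2), it contains an entry with $\mathcal X_\omega\ge\rho^m/2$. Apply this to the all-plus pattern. One of the $R$ terms of that entry is at least $\rho^m/(2R)$. So there is a coordinate $\pi(r)$ with $|u_{\pi(r)}|\ge c$ throughout $A^+_{a,r}$, for every $a$.

Let $r'\ne r$. By test (i), (F3) and Lemma 1, some row $u$ of $A^\pm_{a,r}$ and some row $v$ of $A^+_{b(a),r'}$ satisfy $\|u*v\|^2\le C\sqrt\eta$. Consequently
$$
|u_{\pi(r')}|\le C\eta^{1/4}\qquad\text{throughout }A^\pm_{a,r}.
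$$
In particular $\pi(r')\ne\pi(r)$, so $\pi$ is a permutation. Relabel the components so that it is the identity.

On $A^\pm_{a,r}$, all coordinates other than $r$ are now $O(\eta^{1/4})$. Each of these sets is a side of an even box, which contains an entry of size at least $\rho^m/2$. Hence $|u_r|\ge c$ on the set. On every $\Pi_{r,\sigma}$, the sign of an entry is therefore the product of the signs of the $r$th coordinates of its rows.

*The signs are constant.* Fix $r$ and an odd $\sigma$. Restrict each side of $\Pi_{r,\sigma}$ to the majority sign of coordinate $r$. By test (ii) and (F1), the product of these majority signs is $-1$. If some side had an index $i$ with the minority sign, replacing that restricted side by $\{i\}$ would give a box with $\mathcal X>0$ and no observed blue entry. This contradicts (F1).

Every set is a side of some odd box. So there are numbers $t_a^\pm$, with $c\le|t_a^\pm|\le L$, such that
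$$
u=t_a^\pm e_r+O(\eta^{1/4})\qquad\text{on }A^\pm_{a,r}.
$$

*The two sets are opposite.* By test (iii) and (F2), $\prod_at_a^{\sigma_a}=\rho^m+O(\eta^{1/4})$ for even $\sigma$. We have just shown that this product is negative for odd $\sigma$. Thus $q_a=t_a^-/t_a^+$ is negative, and $q_aq_{a'}=1+O(\eta^{1/4})$ for $a\ne a'$. For three distinct modes,
$$
q_a^2=\frac{(q_aq_{a'})(q_aq_{a''})}{q_{a'}q_{a''}},
$$
so $q_a=-1+O(\eta^{1/4})$.

Adjust $t_1^+$ by $O(\eta^{1/4})$ so that $\prod_at_a^+=\rho^m$, and multiply column $r$ of mode $a$ by $\rho/t_a^+$. Doing this for every $r$ gives a bounded rescaling $U^\circ$, whose rows on $A^\pm_{a,r}$ equal $\pm\rho e_r+O(\eta^{1/4})$.

*Initialization.* On the boxes $\Pi^\pm$ of Step 4,
$$
\mathcal X_\omega=\pm\rho^{m-1}(U^\circ)^a_{ir}+O(\eta^{1/4}).
$$
If the chosen box is populated, (F2) gives the stated error. Otherwise neither box is populated. By (F1), neither has all its entries positive, so $(U^\circ)^a_{ir}=O(\eta^{1/4})$. In this case the estimate is zero, and the bound again holds. $\square$

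### S5 Refinement and proof of Theorem 1

**Lemma 5.** *There is $c_1>0$, depending only on the model constants, such that the following hold with high probability. First, $\|\nabla\mathcal L(U)\|^2\le Cn$. Second,*
$$
c\Delta\|E\|^2\le\nabla^2\mathcal L(V)[E,E]\le C\Delta\|E\|^2
$$
*for all $V,V'$ within maximum distance $c_1$ of $U$, and all $E$ with $\langle E^a_{\cdot r},V'^a_{\cdot r}\rangle=0$ for $a\ge2$ and $r\in[R]$.*

*Proof.* Condition on $U$ satisfying (S2). For a fixed mode, the $d$ rows of the gradient use disjoint entries and are independent. Each is a sum of independent centered terms, with second moment at most $C\Delta$ and fourth moment at most $C\Delta^2$. Chebyshev's inequality gives the first claim.

Let $\dot{\mathcal X}[E]$ be the derivative of $\mathcal X(\cdot)$ at $U$ in direction $E$, and put
$$
Q=d^{1-m}\sum_{\omega:\,\mathcal X_\omega>0}\dot{\mathcal X}[E]_\omega^2 .
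$$
We first show that $Q\ge c\|E\|^2$.

*One product of orthants.* For $\chi\in\{\pm1\}^R$, let $O^a_\chi$ be the set of rows of mode $a$ with sign vector $\chi$. Almost surely these sets partition $[d]$. Write $U^a_\chi$ and $E^a_\chi$ for the restrictions to $O^a_\chi$. Apply (S2) to small cubes around $R$ linearly independent points inside the orthant. This shows that all singular values of $U^a_\chi$ lie in $[c\sqrt d,C\sqrt d]$. By least squares, write
$$
E^a_\chi=U^a_\chi G^a_\chi+E^{a,\perp}_\chi,\qquad (U^a_\chi)^\top E^{a,\perp}_\chi=0,
$$
and let $\Gamma^a_\chi$ be the diagonal part of $G^a_\chi$.

If $\chi^1*\dots*\chi^m=(1,\dots,1)$, then $\mathcal X>0$ on $\prod_aO^a_{\chi^a}$. On this box $\dot{\mathcal X}[E]$ is a sum of $m+1$ mutually orthogonal tensors. The one that contains $E^{a,\perp}_{\chi^a}$ has squared norm at least $cd^{m-1}\|E^{a,\perp}_{\chi^a}\|^2$. The last is the image of a core tensor $\mathcal C$ under $\bigotimes_aU^a_{\chi^a}$, and has squared norm at least $cd^m\|\mathcal C\|^2$.

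The entry of $\mathcal C$ at $(r,\dots,r)$ is $\sum_a(G^a_{\chi^a})_{rr}$. Its entry with $r'\ne r$ in position $a$ and $r$ elsewhere is $(G^a_{\chi^a})_{r'r}$. These positions are distinct because $m\ge3$. Therefore
$$
\sum_a\|E^a_{\chi^a}-U^a_{\chi^a}\Gamma^a_{\chi^a}\|^2+d\,\Big\|\sum_a\Gamma^a_{\chi^a}\Big\|^2\le CQ .
\tag{S6}
$$

*Joining the orthants.* Draw $(\chi^1,\dots,\chi^m)$ uniformly subject to the product constraint. Since $m\ge3$, the $\chi^a$ are uniform and pairwise independent. With $\bar\Gamma^a=\mathbb E\Gamma^a_{\chi^a}$,
$$
\mathbb E\Big\|\sum_a\Gamma^a_{\chi^a}\Big\|^2=\Big\|\sum_a\bar\Gamma^a\Big\|^2+\sum_a\mathbb E\|\Gamma^a_{\chi^a}-\bar\Gamma^a\|^2 .
$$
Averaging (S6) thus gives
$$
\sum_a\|E^a-U^a\bar\Gamma^a\|^2+d\,\Big\|\sum_a\bar\Gamma^a\Big\|^2\le CQ .
\tag{S7}
$$
For small $c_1$ we have $\langle U^a_{\cdot r},V'^a_{\cdot r}\rangle\ge cd$. For $a\ge2$, take the inner product of column $r$ of $E^a-U^a\bar\Gamma^a$ with $V'^a_{\cdot r}$. The constraint on $E$ and (S7) give $d\|\bar\Gamma^a\|^2\le CQ$. The second term of (S7) then gives the same bound for $a=1$. Hence $\|E\|^2\le CQ$.

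*The sample Hessian.* The residuals $\mathcal Y_\omega-\psi'(\mathcal X_\omega)$ are centered and independent of the mask, so
$$
\mathbb E\,\nabla^2\mathcal L(U)[E,E]=\sum_\omega p\,g(\mathcal X_\omega)\psi''(\mathcal X_\omega)\dot{\mathcal X}[E]_\omega^2 .
$$
This is at most $C\Delta\|E\|^2$. By Condition 2(a), it is at least $c\Delta Q\ge c\Delta\|E\|^2$. By (S1), the Hessian at $U$ differs from its mean by at most $C\Delta/\sqrt{C_0}$ in operator norm.

Finally, Bernstein's inequality shows that, with high probability, $\sum\mathcal D_\omega(1+|\mathcal Y_\omega|)\le C\Delta$ on every slice. The term of $\mathcal L$ indexed by $\omega$ involves only $m$ rows, and its third derivatives are bounded by $C\mathcal D_\omega(1+|\mathcal Y_\omega|)$. Thus
$$
\big|\{\nabla^2\mathcal L(V)-\nabla^2\mathcal L(U)\}[E,E]\big|\le Cc_1\sum_\omega\mathcal D_\omega(1+|\mathcal Y_\omega|)\sum_a\|E^a_{\omega_a\cdot}\|^2\le Cc_1\Delta\|E\|^2 .
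$$
Choosing $c_1$ small completes the proof. $\square$

**Proof of Theorem 1.** The conclusions of Lemmas 4 and 5 hold together with probability at least $1-O(1/d)-\varepsilon ps^m$. Lemma 5 is uniform in $V$ and $V'$, so the dependence of $\hat U$ on the data causes no difficulty.

The columns of $U^\circ$ have squared norm at least $cd$. For $a\ge2$, multiply column $r$ of $(U^\circ)^a$ by
$$
\|\hat U^a_{\cdot r}\|^2\big/\langle(U^\circ)^a_{\cdot r},\hat U^a_{\cdot r}\rangle=1+O(\eta^{1/4}),
$$
and compensate in mode 1. For small $\eta$, this gives $U^\dagger\in\mathbb B$ with $\mathcal X(U^\dagger)=\mathcal X$. After relabeling the components, $U^\dagger=\Lambda U$ for a bounded rescaling $\Lambda$.

The loss is invariant under $\Lambda$, and $\Lambda^{-1}\mathbb B$ lies within maximum distance $C\eta^{1/5}\le c_1$ of $U$. Apply Lemma 5 with $V'=\Lambda^{-1}\hat U$. It shows that $\mathcal L$ is $c\Delta$-strongly convex and $C\Delta$-smooth on $\mathbb B$, along the affine hull of $\mathbb B$. It also gives $\|\nabla\mathcal L(U^\dagger)\|\le C\sqrt n$.

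Let $\tilde V$ minimize $\mathcal L$ on $\mathbb B$. By strong convexity and first-order optimality,
$$
c\Delta\|\tilde V-U^\dagger\|^2\le\langle\nabla\mathcal L(\tilde V)-\nabla\mathcal L(U^\dagger),\tilde V-U^\dagger\rangle\le C\sqrt n\,\|\tilde V-U^\dagger\| .
$$
Each projected gradient step contracts the distance to $\tilde V$ by the factor $\varrho=1-c\eta$. Since $\mathbb B$ has diameter at most $C\sqrt d$,
$$
d^{-1/2}\|V^{(t)}-U^\dagger\|\le C\varrho^{\,t}+C\sqrt{d/n}.
$$
Factors in $\mathbb B$ are bounded. So for every $V\in\mathbb B$,
$$
d^{-m/2}\|\mathcal X(V)-\mathcal X\|\le Cd^{-1/2}\|V-U^\dagger\|,\qquad \|\mathcal X(V)-\mathcal X\|_\infty\le C\eta^{1/5}.
$$
Taking $\eta$ small enough that $C\eta^{1/5}\le\delta$ proves the theorem. $\square$

### S6 Proof of Theorem 2

Put $h_0=\ell/(2R)$ and let $0<h\le h_0$. Let $w$ be uniform on $[-h_0,h_0]^R$ and let $\zeta$ be an independent fair bit. By Condition 1, $\mu_1$ is a mixture that gives weight at least $c$ to the law of $w+\zeta he_1$.

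Generate the rows of mode 1 from this mixture, and give the estimator all the information about $U$ except the bits $\zeta_i$. With probability $1-o(1)$ there are at least $cd$ hidden bits. With the same probability, changing any one bit changes the corresponding slice of $\mathcal X$ by squared norm at least $ch^2d^{m-1}$. Given the revealed information, the pairs consisting of a bit and the data in its slice are independent.

(a) Take $h=h_0$. Under either value of a bit, its slice has no observations with probability at least $(1-p)^{d^{m-1}}\ge e^{-2\Delta}\ge d^{-1/2}$. Each bit therefore has Bayes error at least $d^{-1/2}/2$. The probability of recovering all the bits is at most $(1-d^{-1/2}/2)^{cd}=o(1)$. An estimator whose entrywise error is below a small constant would recover them all.

(b) The observation at an entry with value $x$ has density $pg(x)f(y\mid x)$, and is missing with probability $1-pg(x)$. Under the assumptions, the squared Hellinger distance between the laws at $x$ and $x'$ is at most $Cp(x-x')^2$. The two laws of a slice are thus at squared Hellinger distance at most $C\Delta h^2$.

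Take $h=c\min\{1,\Delta^{-1/2}\}$, so that each bit has Bayes error at least $1/4$. With probability $1-o(1)$, at least $cd$ bits then have posterior probability at least $1/8$ for each of their two values. The bits are independent under the posterior. By Hoeffding's inequality, any decoder gets at least $c'd$ of them wrong with probability $1-o(1)$.

Decode each bit by choosing the candidate slice that is nearer to the slice of $\hat{\mathcal X}$. Each mistake forces squared error at least $ch^2d^{m-1}$ in that slice. Hence $d^{-m}\|\hat{\mathcal X}-\mathcal X\|^2\ge ch^2$. $\square$

### S7 Proof of Theorem 3

Since $\psi$ is finite everywhere, the tails of $f(\cdot\mid x)$ decay faster than any exponential, uniformly over $|x|\le B$. So there is $y_d=o(\log d)$ such that $\mathbb P(|\mathcal Y_\omega|>y_d\mid U)\le d^{-m-1}$. Let
$$
K_d=\exp\{C(1+y_d)\}=d^{o(1)}
$$
be an upper bound on $f(y\mid-x)/f(y\mid x)$ for $|x|\le B$ and $|y|\le y_d$. Put $\lambda=\varepsilon_0/(3K_d)\le1/3$.

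Given an instance of ${\rm XOR}(2p,\lambda)$, draw independent rows $\bar u_i^a\sim\mu_a$ and form $\bar{\mathcal X}=\mathcal X(\bar U)$. By symmetry, the unknown rows $u_i^a=z_i^a\bar u_i^a$ are independent with distributions $\mu_a$. Their tensor is $\mathcal X=\mathcal Z*\bar{\mathcal X}$.

Declare every unrevealed entry missing. If $\omega$ is revealed with sign $\varsigma$, put $x=\varsigma\bar{\mathcal X}_\omega$ and draw $y\sim f(\cdot\mid x)$. Report $y$ as observed with probability
$$
\frac{\mathbf 1\{|y|\le y_d\}}{2(1-2\lambda)}\left\{(1-\lambda)g(x)-\lambda g(-x)\frac{f(y\mid-x)}{f(y\mid x)}\right\},
$$
and otherwise declare the entry missing. This number is nonnegative because $g(-x)\le g(x)/\varepsilon_0$. It is at most $(1-\lambda)/\{2(1-2\lambda)\}\le1$.

Write $P_x(y)=g(x)f(y\mid x)$. Given $\bar U$ and $z$, the constructed entries are independent. If $\mathcal X_\omega=x$, the density of observing a value $y$ with $|y|\le y_d$ is
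$$
\frac{p}{1-2\lambda}\Big[(1-\lambda)\{(1-\lambda)P_x-\lambda P_{-x}\}+\lambda\{(1-\lambda)P_{-x}-\lambda P_x\}\Big](y)=pP_x(y).
$$
The constructed data are therefore within total variation distance $d^m\cdot d^{-m-1}=1/d$ of model (1).

Run the estimator on these data, and return $\hat{\mathcal Z}={\rm sign}(\hat{\mathcal X}*\bar{\mathcal X})$. If $\hat{\mathcal Z}_\omega\ne\mathcal Z_\omega$, then $|\hat{\mathcal X}_\omega-\mathcal X_\omega|\ge|\mathcal X_\omega|$.

An entry of $\mathcal X$ has no atom at zero, so there is a constant $t>0$ with $\mathbb P(|\mathcal X_\omega|\le t)\le1/200$. By Markov's inequality, with probability at least $0.9$, at most 5% of the entries have $|\mathcal X_\omega|\le t$. If the mean squared error is at most $t^2/20$, then at most another 5% of the entries are decoded incorrectly. With $c=t^2/20$, the success probability is at least $2/3-0.1-1/d$, which exceeds $1/2$ for large $d$. $\square$

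## References

Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2023). Causal matrix completion. *COLT*.

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Applebaum, B., Barak, B. and Wigderson, A. (2010). Public-key cryptography from different assumptions. *STOC*.

Bangachev, K., Bresler, G., Tiegel, S. and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Bhattacharya, S. and Chatterjee, S. (2022). Matrix completion with data-dependent missingness probabilities. *IEEE Transactions on Information Theory*.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Cai, C., Li, G., Poor, H. V. and Chen, Y. (2019). Nonconvex low-rank tensor completion from noisy data. arXiv:1911.04436.

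Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Chen, X., Shu, W. and Zhou, Z. (2024). Algorithms for sparse LPN and LSPN against low-noise. arXiv preprint.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Ghadermarzy, N., Plan, Y. and Yilmaz, Ö. (2019). Near-optimal sample complexity for convex tensor completion. *Information and Inference*.

Gomez-Leos, A. and López, O. (2024). Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.

Li, J. and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.

Liu, H., Wang, P., Huang, L., Qu, Q. and Balzano, L. (2024). Symmetric matrix completion with ReLU sampling. *ICML*.

Ma, W. and Chen, G. H. (2019). Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. *NeurIPS*.

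Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*.

Stephan, L. and Zhu, Y. (2024). A non-backtracking method for long matrix and tensor completion. *COLT*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Annals of Statistics*.

Yang, C., Ding, L., Wu, Z. and Udell, M. (2021). TenIPS: inverse propensity sampling for tensor completion. *AISTATS*.

Yu, C. L. and Xi, X. (2020). Tensor completion with nearly linear samples given weak side information. arXiv:2007.00736.

Zhang, A. (2019). Cross: efficient low-rank tensor completion. *Annals of Statistics*.

Zhang, M., Cai, B., Sun, W. W. and Zhang, J. (2025). Generalized tensor completion with non-random missingness. arXiv:2509.06225.
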